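# How Much Background Knowledge Does IDA Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a maximal partially directed acyclic graph (PDAG), IDA lists one possible causal effect for each of the $m$ possible parental sets of a treatment. Finding the true set can take $\log_2 m$ pairwise questions to an expert. We show that polynomially fewer questions suffice to estimate the effect itself, and we determine the trade-off. Consider linear models whose local covariance matrix has condition number at most $\kappa$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $B=(\kappa-1)/(2\sqrt\kappa)$. Suppose that $(\log_2 m)^\alpha$ questions are allowed, where $1-1/k<\alpha<1-1/(k+1)$ for an integer $k\ge1$. Then the minimax error is asymptotically between $(2/\pi)B\rho^{k+1}$ and $B\rho^{k+1}$. A local polynomial-time algorithm attains the upper bound on every maximal PDAG. Randomization and interaction are both necessary. With $o(\log m)$ questions, the best worst-case error tends to $B\rho$ for deterministic strategies, and it cannot fall below $B\rho^3$ in the limit for questionnaires drawn in advance.

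## 1 INTRODUCTION

Observational data generally determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, which is represented by a completed PDAG (CPDAG). The DAGs in this class may disagree about the effect of a treatment on a target. The IDA algorithm of Maathuis et al. (2009) therefore reports one effect for each possible parental set of the treatment.

Background knowledge shortens this list. Direct causal claims turn a CPDAG into a maximal PDAG (Meek, 1995), and Perković et al. (2017) extended IDA to such graphs. Fang & He (2020) characterized the possible parental sets locally, and reduced non-ancestral claims to direct ones. Fang et al. (2022) added ancestral claims, and Guo & Perković (2021) found the minimal orientations that identify an effect. Other work chooses experiments (He & Geng, 2008) or questions to an expert (da Silva et al., 2023) in order to recover the graph.

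Background knowledge is costly to obtain, so one would like to know how much of it is needed. Fang & He (2020) examined this by simulation, counting the possible effects that remain as claims are added. If the goal is to single out one of $m$ parental sets, then $\log_2 m$ yes-or-no questions are necessary in the worst case. The usual goal, however, is an accurate value of the effect. To our knowledge, the number of claims needed for that goal has not been determined.

This paper determines it for linear models of bounded condition number. The contributions are as follows.

- We give a local algorithm which, on every maximal PDAG and for every fixed accuracy, estimates the effect from $O((\log m)^{\alpha})$ questions with $\alpha<1$. It neither lists nor identifies the parental sets.
- We determine the asymptotic minimax error within a factor of $\pi/2$. The bounds form a staircase, dropping by a factor $\rho$ as $\alpha$ passes $1/2, 2/3, 3/4,\dots$
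- We find the exact limits for deterministic and for non-interactive strategies. In particular, claims that leave the range of possible effects almost unchanged can still locate the true effect accurately.

## 2 PRELIMINARIES

This section fixes the notation, states the problem, and reviews the results we build on.

### 2.1 MAXIMAL PDAGS AND POSSIBLE EFFECTS

We assume a linear structural equation model on a DAG $\mathcal G$, without hidden variables or selection bias. Let $\mathcal H$ be the maximal PDAG obtained from the CPDAG of $\mathcal G$ and any direct or non-ancestral knowledge already available. Let $[\mathcal H]$ be the set of DAGs it represents. We write $pa$, $sib$ and $adj$ for parents, siblings (neighbors along undirected edges) and adjacent vertices.

Fix a treatment $X$ and a target $Y\neq X$. A set $\mathbf S\subseteq sib(X,\mathcal H)$ is *valid* if $\mathbf S\cup pa(X,\mathcal H)$ is the parental set of $X$ in some DAG of $[\mathcal H]$. Let $m$ be the number of valid sets.

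**Lemma 1 (Fang & He, 2020, Theorem 1)** *A set $\mathbf S\subseteq sib(X,\mathcal H)$ is valid if and only if it induces a complete subgraph and $\mathcal H$ has no edge $C\to S$ with $S\in\mathbf S$ and $C\in adj(X,\mathcal H)\setminus(\mathbf S\cup pa(X,\mathcal H))$.*

The total effect $\theta(\mathcal G)$ of $X$ on $Y$ is zero if $Y\in pa(X,\mathcal G)$. Otherwise it is the coefficient of $X$ in the regression of $Y$ on $X$ and $pa(X,\mathcal G)$ (Maathuis et al., 2009). Only the covariance matrix $\Sigma$ of
$$\mathbf N=\{X,Y\}\cup pa(X,\mathcal H)\cup sib(X,\mathcal H)$$
is involved. We assume that the ratio of its extreme eigenvalues is at most $\kappa>1$, and set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=\frac{2\rho}{1-\rho^2}=\frac{\kappa-1}{2\sqrt\kappa}.$$
Lemma 3 below shows that $|\theta(\mathcal G)|\le B$.

### 2.2 ELICITING BACKGROUND KNOWLEDGE

An *instance* consists of $\mathcal H$, $X$, $Y$ and a Gaussian distribution that is Markov and faithful to the DAGs in $[\mathcal H]$. For an integer $L\ge1$, let $\mathcal I(L,\kappa)$ be the set of instances in which $m\le 2^L$ and $\Sigma$ has condition number at most $\kappa$. The number of variables is unrestricted.

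A *question* names any two variables and asks whether the first is a parent of the second in $\mathcal G$, or whether it is an ancestor. Answers are truthful, so they supply direct, ancestral and non-ancestral information. A *strategy* knows the instance, $L$ and $\kappa$. It asks questions, possibly at random and depending on earlier answers, and returns an estimate $\hat\theta$.

**Definition 1 (Minimax Error)** *The minimax error with $t$ questions is*
$$R(L,\kappa,t)=\sup_{\mathcal I(L,\kappa)}\ \inf_{\text{strategies}}\ \max_{\mathcal G\in[\mathcal H]}\ \mathbb E\,|\hat\theta-\theta(\mathcal G)|,$$
*where the strategies ask at most $t$ questions. We write $R_{\rm det}$ if they must be deterministic, and $R_{\rm na}$ if they must choose all questions before receiving any answer.*

The expectation is over the strategy's own randomness. No prior on DAGs is assumed.

### 2.3 FORRELATION

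Let $U_1,\dots,U_{K-1}$ be orthogonal $n\times n$ matrices, and let $u=n^{-1/2}(1,\dots,1)^\top$. For $x=(x_1,\dots,x_K)$ with $x_j\in\{\pm1\}^n$, put
$$\Phi(x)=u^\top \mathrm{diag}(x_K)\,U_{K-1}\,\mathrm{diag}(x_{K-1})\cdots U_1\,\mathrm{diag}(x_1)\,u. \tag{1}$$
With Hadamard matrices, this is the $K$-fold *Forrelation* that Aaronson & Ambainis (2018) introduced to compare quantum and classical algorithms. Tal (2020) proposed using random orthogonal matrices.

Bravyi et al. (2021) estimate $\Phi$ to fixed accuracy from $O(n^{1-1/K})$ coordinates of $x$, by repeated importance sampling. Bansal & Sinha (2021) and Sherstov et al. (2021) proved that this exponent is optimal at accuracy $2^{-\Theta(K)}$. We will see that the same quantity governs the value of causal background knowledge.

## 3 ESTIMATING CAUSAL EFFECTS FROM FEW CLAIMS

In this section, we expand the effect as a series in the unknown orientations around $X$, and then estimate the series by sampling questions.

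### 3.1 A LOCAL EXPANSION OF THE CAUSAL EFFECT

For siblings $Z,Z'$ of $X$, write $Z\prec Z'$ if $\mathcal H$ has a directed path from $Z$ to $Z'$ within $sib(X,\mathcal H)$. A *chain* is a set totally ordered by $\prec$. A *down-set* is a set containing all predecessors of its members.

**Lemma 2** *If $m\le2^L$, then every valid set is a down-set and a union of at most $L$ chains.*

Multiplying $\Sigma$ by a positive constant changes no regression coefficient. We may therefore assume that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Then
$$W=\rho^{-1}(\Sigma-I)(\Sigma+I)^{-1}$$
is symmetric, $\|W\|\le1$, and $\Sigma=(I+\rho W)(I-\rho W)^{-1}$.

Let $D$ be the diagonal matrix with entries $-1$ on $\{X\}\cup pa(X,\mathcal G)$ and $+1$ elsewhere in $\mathbf N$. The data determine $W$, while the expert knows $D$. Writing $e_V$ for the coordinate vector of a variable $V$, define
$$\varphi_0=We_X,\qquad \varphi_j=WD\varphi_{j-1}\quad(j\ge1).$$

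**Lemma 3** *Suppose that $Y\notin pa(X,\mathcal G)$. Then*
$$\theta(\mathcal G)=2\,e_Y^\top(I-\rho DW)^{-1}e_X, \tag{2}$$
*and $|\theta(\mathcal G)|\le B$. For $k\ge0$, put $c_j=2\rho^{j+1}$ for $j<k$ and $c_k=B\rho^k$. Then*
$$\Big|\theta(\mathcal G)-\sum_{j=0}^k c_j\,e_Y^\top\varphi_j\Big|\le B\rho^{k+1}. \tag{3}$$

Both lemmas are proved in Appendix A.1. The reflection form (2) is analogous to the scheme of Eyre & Milton (1999) for composite materials. The choice of $c_k$ comes from the classical best polynomial approximation of a simple pole on the unit disc.

### 3.2 SAMPLING THE QUESTIONS

By Lemma 3, it is enough to multiply $k$ successive vectors by $D$. Following Bravyi et al. (2021), we replace each product by an importance-sampling estimate based on the current vector.

The cost of their method would depend on the number of siblings, which can be $m-1$, as in a star. To obtain a cost sublinear in $\log m$, Algorithm 1 samples greedily chosen chains. Here $\psi|_{\mathbf F}$ is $\psi$ with its entries outside $\mathbf F$ set to zero. The known diagonal matrix $D_0$ has entries $-1$ on $\{X\}\cup pa(X,\mathcal H)$ and $+1$ elsewhere.

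---
**Algorithm 1** $\mathrm{Sign}(\psi)$: estimating $D\psi$

**Require:** A vector $\psi\in\mathbb R^{\mathbf N}$, the order $\prec$, integers $L\ge 1$ and $q\ge2$.
**Ensure:** A random approximation of $D\psi$.

1. Give each sibling $Z$ the weight $\psi_Z^2$.
2. **for** $c=1,\dots,qL$ **do**
   - Let $\mathbf C_c$ be a heaviest chain, possibly empty, among the siblings outside $\mathbf C_1\cup\dots\cup\mathbf C_{c-1}$.
   - Independently draw $\xi_c\in\{0,1\}$ with mean $p_c=\min(1,q/c)$.
   - If $\xi_c=1$, repeat $\lceil\log_2q\rceil$ times, or until $\mathbf C_c$ is resolved: ask whether a weighted median $Z$ of the unresolved part of $\mathbf C_c$ is a parent of $X$. If it is, mark $Z$ and all earlier members of $\mathbf C_c$ as parents. Otherwise mark $Z$ and all later members as children.
   - Let $\mathbf F_c$ be the set of members marked as parents.
3. **return** $D_0\psi-2\sum_{c:\,\xi_c=1}p_c^{-1}\,\psi|_{\mathbf F_c}$.
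---

A sibling $Z$ is a parent of $X$ exactly when $X$ is not an ancestor of $Z$. Every question can therefore be put in either form.

**Lemma 4** *If $m\le 2^L$, then $\mathrm{Sign}(\psi)=D\psi+b+\eta$, where $b$ is not random, $\mathbb E\eta=0$, and*

1. *$\|D\psi+b\|=\|\psi\|$ and $\|b\|^2\le 8\|\psi\|^2/q$;*
2. *$\mathbb E(v^\top\eta)^2\le4\|v\|^2\|\psi\|^2/q$ for every fixed $v$;*
3. *$\mathbb E\|\eta\|^2\le 4(L\ln L)\|\psi\|^2/q$.*

When $q\ll L$, the noise may be much longer than $\psi$, but it is small in each fixed direction. This is what makes it possible to estimate the effect without learning the parental set. Algorithm 2 gives the full procedure.

---
**Algorithm 2** SIDA: IDA with sampled background knowledge

**Require:** The subgraph of $\mathcal H$ on $\mathbf N$, the matrix $\Sigma$, bounds $L$ and $\kappa$, integers $k\ge1$ and $q\ge2$.
**Ensure:** An estimate $\hat\theta$ of the effect of $X$ on $Y$.

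1. Ask whether $Y$ is a parent of $X$. If it is, **return** $0$.
2. Compute $W$ and set $\psi_0=We_X$.
3. **for** $j=1,\dots,k$ **do** set $\psi_j=W\,\mathrm{Sign}(\psi_{j-1})$.
4. **return** $\hat\theta=\sum_{j=0}^kc_j\,e_Y^\top\psi_j$.
---

**Theorem 1** *For every instance in $\mathcal I(L,\kappa)$ and every $\mathcal G\in[\mathcal H]$, SIDA satisfies*
$$\big(\mathbb E(\hat\theta-\theta(\mathcal G))^2\big)^{1/2}\le B\rho^{k+1}+\frac{7kB}{\sqrt q}\Big(1+\frac{4L\ln L}{q}\Big)^{(k-1)/2}.$$
*In expectation it asks at most $1+kq(1+\ln L)\lceil\log_2q\rceil$ questions. Its number of arithmetic operations is polynomial in $|\mathbf N|$, $L$, $k$ and $q$.*

Lemma 4 and Theorem 1 are proved in Appendix A.2. The second error term tends to zero when $q=\lceil L^{\alpha}\rceil$ with $\alpha>1-1/k$.

The proof uses only the eigenvalue bound and the conclusion of Lemma 2, which has two consequences. First, $\Sigma$ may be a sample covariance matrix satisfying that bound. The theorem then controls the distance to the least-squares estimate of an analyst who knows the true parents. Second, the algorithm can run without any CPDAG. One treats all other variables as siblings, takes $\prec$ to be empty, and lets $L$ bound the number of parents of $X$.

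## 4 THE LIMITS OF BACKGROUND KNOWLEDGE

We now show that no strategy does substantially better in the worst case, even if it asks about arbitrary pairs of variables.

### 4.1 TRANSFORMING FORRELATION INTO A CAUSAL EFFECT

The next lemma realizes (1) as a causal effect. Its scale $B\rho^K$ is exactly the remainder bound in (3) for $k=K-1$.

**Lemma 5** *Let $K,n\ge1$ and $\delta>0$, and let $U_1,\dots,U_{K-1}$ be orthogonal $n\times n$ matrices. There are an instance in $\mathcal I(2Kn,\kappa)$ and DAGs $\mathcal G_x\in[\mathcal H]$, indexed by $x\in\{\pm1\}^{Kn}$, such that*

1. *$|\theta(\mathcal G_x)-B\rho^K\Phi(x)|\le\delta$ for all $x$;*
2. *the answer to each question about $\mathcal G_x$ depends on at most two coordinates of $x$.*

The proof is in Appendix A.3. Harrow et al. (2009) encoded a product of unitary matrices in a matrix inverse. Here the covariance matrix must be the same for all $x$, and only the adjustment set may vary.

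The lower bounds cited in Section 2.3 concern values of $\Phi$ of order $2^{-\Theta(K)}$. Using them would change the base of the exponential $\rho^K$. We need the following version, in which the loss does not grow with $K$.

**Lemma 6** *Fix $K\ge2$ and $0<\alpha<1-1/K$. For all large $n$, there are orthogonal matrices $U_1,\dots,U_{K-1}$ and a distribution $\mu$ on $\{\pm1\}^{Kn}$ such that $\mathbb E_\mu\Phi\ge2/\pi$ and*
$$\sup_f|\mathbb E_\mu f-\mathbb E_{\rm unif}f|\to0\quad\text{as } n\to\infty.$$
*The supremum is over $[0,1]$-valued functions computed by decision trees of depth at most $n^\alpha$.*

The proof, in Appendix A.4, follows the Fourier approach of Tal (2020) and Sherstov et al. (2021), with a different distribution.

### 4.2 THE MINIMAX ERROR

Combining Theorem 1 with these two lemmas gives the main result.

**Theorem 2** *Let $\kappa>1$, let $k\ge1$ be an integer, and let $1-\frac1k<\alpha<1-\frac1{k+1}$. Then*
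$$\frac2\pi B\rho^{k+1}\le\liminf_{L\to\infty}R(L,\kappa,L^\alpha)\le\limsup_{L\to\infty}R(L,\kappa,L^\alpha)\le B\rho^{k+1}.$$

The theorem also gives the number of questions needed for a prescribed accuracy. Let $\alpha^*(\varepsilon)$ be the infimum of the exponents $\alpha$ for which $\limsup_L R(L,\kappa,L^\alpha)\le\varepsilon$. Since $R$ is non-increasing in $t$, we obtain, for fixed $\kappa$ and $\varepsilon\to0$,
$$\frac1{1-\alpha^*(\varepsilon)}=\frac{\ln(B/\varepsilon)}{\ln(1/\rho)}+O(1).$$

SIDA is both randomized and interactive. The next theorem shows what is lost by giving up either property.

**Theorem 3** *Fix $\kappa>1$, and let $t=o(L)$ as $L\to\infty$.*

1. *If $t\ge1$, then $R_{\rm det}(L,\kappa,t)\to B\rho$.*
2. *If $t\ge L^\alpha$ for a fixed $\alpha>1/2$, then $R_{\rm na}(L,\kappa,t)\to B\rho^3$.*

Both theorems are proved in Appendix A.5.

**Example 1** *Let $\kappa=4$, so that $\rho=1/3$ and $B=3/4$. The limiting errors with $L^\alpha$ questions are as follows.*

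| Strategy | Range of $\alpha$ | Minimax error |
|---|---|---|
| Deterministic | $(0,1)$ | $1/4$ |
| Random questionnaire | $(1/2,1)$ | $1/36$ |
| Interactive | $(0,1/2)$ | between $1/(6\pi)$ and $1/12$ |
| Interactive | $(1/2,2/3)$ | between $1/(18\pi)$ and $1/36$ |
| Interactive | $(2/3,3/4)$ | between $1/(54\pi)$ and $1/108$ |

*To see why randomization helps, take $K=1$ in Lemma 5. Up to $\delta$, the effect is one quarter of the average of $n$ unknown signs. After any $o(n)$ true claims about $\mathcal G_x$, the possible effects still range from about $-1/4$ to about $1/4$. Yet $t$ randomly chosen signs estimate their average with error $O(t^{-1/2})$. The range reported by IDA cannot reflect this, because it does not use how the claims were selected.*

## 5 CONCLUDING REMARKS

In well-conditioned linear models, estimating a causal effect to fixed accuracy needs polynomially less background knowledge than identifying its adjustment set. The condition number determines the trade-off, and a local algorithm attains it within a factor of $\pi/2$.

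The results have limitations. The savings are asymptotic in $\log m$, so asking about every sibling remains preferable when there are few. The lower bounds are worst-case over instances, and we assume a truthful expert and no hidden variables. We have not closed the factor $\pi/2$ or described the transitions at $\alpha=1-1/k$. Another question is whether Theorem 1 holds when the initial knowledge includes ancestral claims, since the remaining DAGs then need not be represented by a maximal PDAG.

## References

Aaronson, S. and Ambainis, A. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM Journal on Computing*, 47(3), 2018.

Anderson, G. W., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

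Bansal, N. and Sinha, M. $k$-Forrelation optimally separates quantum and classical query complexity. In *STOC*, 2021.

Bernstein, E. and Vazirani, U. Quantum complexity theory. *SIAM Journal on Computing*, 26(5), 1997.

Bravyi, S., Gosset, D., Grier, D., and Schaeffer, L. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.

da Silva, T., et al. Expert-aided causal discovery of ancestral graphs. arXiv:2309.12032, 2023.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1), 1950.

Eyre, D. J. and Milton, G. W. A fast numerical scheme for computing the response of composites using grid refinement. *European Physical Journal Applied Physics*, 6, 1999.

Fang, Z. and He, Y. IDA with background knowledge. In *UAI*, 2020.

Fang, Z., Zhao, R., Liu, Y., and He, Y. On the representation of pairwise causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.

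Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

Harrow, A. W., Hassidim, A., and Lloyd, S. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 103, 2009.

He, Y. and Geng, Z. Active learning of causal networks with intervention experiments and optimal designs. *Journal of Machine Learning Research*, 9, 2008.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *The Annals of Statistics*, 37(6A), 2009.

Meek, C. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

Perković, E., Kalisch, M., and Maathuis, M. H. Interpreting and using CPDAGs with background knowledge. In *UAI*, 2017.

Sherstov, A. A., Storozhenko, A. A., and Wu, P. An optimal separation of randomized and quantum query complexity. In *STOC*, 2021. arXiv:2008.10223.

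Tal, A. Towards optimal separations between quantum and randomized query complexities. In *FOCS*, 2020.

# Supplementary Material

## A PROOFS

### A.1 PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Let $\mathbf S$ be valid. By Lemma 1, every sibling with an edge directed into $\mathbf S$ belongs to $\mathbf S$. Hence $\mathbf S$ is a down-set.

We claim that every down-set $\mathbf S'\subseteq\mathbf S$ is valid. It induces a complete subgraph. Suppose that $C\to Z$ with $Z\in\mathbf S'$ and $C\in adj(X,\mathcal H)\setminus pa(X,\mathcal H)$. Validity of $\mathbf S$ gives $C\in\mathbf S$, so $C\prec Z$ and $C\in\mathbf S'$. The claim follows from Lemma 1.

If $\mathbf A\subseteq\mathbf S$ is an antichain, its subsets generate $2^{|\mathbf A|}$ distinct down-sets inside $\mathbf S$. Thus $|\mathbf A|\le L$. By the theorem of Dilworth (1950), a finite order with no antichain larger than $L$ is a union of at most $L$ chains. □

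*Proof of Lemma 3.* Put $\mathbf T=\{X\}\cup pa(X,\mathcal G)$. Let $v$ be the vector supported on $\mathbf T$ for which $\Sigma v$ agrees with $e_X$ on $\mathbf T$. The regression formula gives $\theta(\mathcal G)=(\Sigma v)_Y$.

Set $w=(I-\rho W)^{-1}v$, so that $\Sigma v=(I+\rho W)w$. Then $(I+\rho W)w$ agrees with $e_X$ on $\mathbf T$, and $(I-\rho W)w$ vanishes outside $\mathbf T$. Together these statements say that $(I-\rho DW)w=e_X$. Since $Y\notin\mathbf T$, we have $\rho(Ww)_Y=w_Y$. Hence $\theta(\mathcal G)=2w_Y$, which is (2).

Put $Q=DW$ and $M=(Q-\rho I)(I-\rho Q)^{-1}$. For every $y$,
$$\|(I-\rho Q)y\|^2-\|(Q-\rho I)y\|^2=(1-\rho^2)(\|y\|^2-\|Qy\|^2)\ge0,$$
so $\|M\|\le1$. Moreover,
$$(I-\rho Q)^{-1}=\frac{I+\rho M}{1-\rho^2}.$$
It follows that $\theta(\mathcal G)=B\,e_Y^\top Me_X$, and so $|\theta(\mathcal G)|\le B$. It also follows that
$$(I-\rho Q)^{-1}=\sum_{j=0}^k\rho^jQ^j+\frac{\rho^{k+1}}{1-\rho^2}\,Q^{k+1}(I+\rho M).$$
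We have $e_Y^\top e_X=0$. Since $D_{YY}=1$, we also have $e_Y^\top Q^{j+1}e_X=e_Y^\top\varphi_j$. Substituting into (2) gives
$$\theta(\mathcal G)=\sum_{j=0}^kc_j\,e_Y^\top\varphi_j+B\rho^{k+1}\,e_Y^\top Q^{k+1}Me_X,$$
which proves (3). □

### A.2 PROOFS OF LEMMA 4 AND THEOREM 1

*Proof of Lemma 4.* The case $\psi=0$ is trivial, so assume by scaling that $\|\psi\|=1$. Write $\nu$ for weight, and let $\mathbf S=pa(X,\mathcal G)\cap sib(X,\mathcal H)$. Break ties in the algorithm by a fixed rule.

For every $c$, let $\mathbf F_c$ denote the set that would be marked as parents if $\xi_c=1$. This set is not random. Since $\mathbf S$ is a down-set, all marks are correct. With $\mathbf F=\bigcup_c\mathbf F_c\subseteq\mathbf S$, the decomposition holds with
$$b=2\,\psi|_{\mathbf S\setminus\mathbf F},\qquad \eta=-2\sum_c(\xi_c/p_c-1)\,\psi|_{\mathbf F_c}.$$

The greedy chains are disjoint and their weights do not increase. So the heaviest chain left after $j-1$ removals has weight at most $1/j$. By Lemma 2,
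$$\nu\Big(\mathbf S\setminus\bigcup_{c<j}\mathbf C_c\Big)\le \frac Lj\qquad(1\le j\le qL+1). \tag{4}$$

For statement 1, note that $D\psi+b=D_0\psi-2\psi|_{\mathbf F}$ differs from $\psi$ only in signs. Each question at least halves the unresolved weight of its chain, so the unresolved parts have total weight at most $1/q$. By (4), the part of $\mathbf S$ outside all chains also has weight at most $1/q$. Hence $\|b\|^2\le8/q$.

For statement 2, the variables $\xi_c/p_c$ are independent, with variances $\max(0,c-q)/q$. By the Cauchy–Schwarz inequality,
$$\mathbb E(v^\top\eta)^2\le4\sum_c\frac cq\,\nu(\mathbf C_c)\,\big\|v|_{\mathbf C_c}\big\|^2\le\frac{4\|v\|^2}q.$$

For statement 3, exchange the order of summation and apply (4):
$$\mathbb E\|\eta\|^2=\frac4q\sum_{c>q}(c-q)\,\nu(\mathbf F_c)=\frac4q\sum_{j=q+1}^{qL}\ \sum_{c\ge j}\nu(\mathbf F_c)\le\frac4q\sum_{j=q+1}^{qL}\frac Lj\le\frac{4L\ln L}q.\qquad\square$$

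*Proof of Theorem 1.* If $Y$ is a parent of $X$, the output is exact. Otherwise, put $\Gamma=1+4(L\ln L)/q$. Statements 1 and 3 of Lemma 4, applied conditionally on the earlier rounds, give $\mathbb E\|\psi_j\|^2\le\Gamma^j$.

Let $\zeta_i=\mathrm{Sign}(\psi_{i-1})-D\psi_{i-1}$. By statements 1 and 2, every fixed $v$ with $\|v\|\le1$ satisfies
$$\mathbb E(v^\top\zeta_i)^2\le12\,\Gamma^{i-1}/q.$$
By induction on $j$,
$$\psi_j-\varphi_j=\sum_{i=1}^j(WD)^{j-i}W\zeta_i.$$
The matrices $(WD)^{j-i}W$ are non-random contractions. By Minkowski's inequality, $e_Y^\top(\psi_j-\varphi_j)$ therefore has root mean square at most $k\sqrt{12\,\Gamma^{k-1}/q}$ for $j\le k$. Also,
$$\sum_{j=1}^kc_j\le\frac{2\rho^2}{1-\rho}=B\rho(1+\rho)\le2B.$$
The error bound now follows from (3) and $2\sqrt{12}<7$.

The bound on the number of questions follows from $\sum_cp_c\le q(1+\ln L)$. A heaviest chain is a longest weighted path in the DAG of $\prec$, so it can be found in polynomial time. □

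### A.3 PROOF OF LEMMA 5

*The graphs.* Take the variables $X$, $Y$ and $Z^+_{ji},Z^-_{ji}$ for $j\le K$ and $i\le n$. Start from the complete undirected CPDAG, and add the knowledge that $Y$ is not an ancestor of any other variable. Then $[\mathcal H]$ consists of the complete DAGs in which $Y$ is last, and $m=2^{2Kn}$.

Given $x$, assign the sign $\pm x_{ji}$ to $Z^\pm_{ji}$. In $\mathcal G_x$, the variables of sign $-1$ come first, then $X$, then the variables of sign $+1$, then $Y$. Within each group, use a fixed reference order. The relative order of any two variables depends on at most two coordinates of $x$, which proves statement 2. The assigned signs are the corresponding diagonal entries of $D$.

*The covariance matrix.* For $y\in\mathbb R^n$, define
$$a_j(y)=\frac1{\sqrt2}\sum_iy_i\big(e_{Z^+_{ji}}+e_{Z^-_{ji}}\big),\qquad b_j(y)=\frac1{\sqrt2}\sum_iy_i\big(e_{Z^+_{ji}}-e_{Z^-_{ji}}\big).$$
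These maps are isometries with mutually orthogonal ranges, and $Da_j(y)=b_j(\mathrm{diag}(x_j)y)$.

Put $\gamma=\sqrt{1-\rho^2}$. On each of the ordered orthonormal pairs $(e_X,a_1(u))$ and $(b_K(u),e_Y)$, let $W$ act by the matrix
$$\begin{pmatrix}-\rho&\gamma\\ \gamma&\rho\end{pmatrix}.$$
For $j<K$, let $Wb_j(y)=a_{j+1}(U_jy)$ and $Wa_{j+1}(y)=b_j(U_j^\top y)$. Let $W$ vanish on the orthogonal complement of all these vectors.

Thus $W$ is a direct sum of symmetric orthogonal blocks and a zero block. The matrix $\Sigma=(I+\rho W)(I-\rho W)^{-1}$ has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and does not depend on $x$.

*The effect.* Put $y_1=\mathrm{diag}(x_1)u$ and $y_{j+1}=\mathrm{diag}(x_{j+1})U_jy_j$, so that $u^\top y_K=\Phi(x)$. Consider
$$w=\frac1{\gamma^2}e_X+\sum_{j=1}^K\frac{\rho^j}\gamma b_j(y_j)+\frac{\rho^{K+1}\Phi(x)}{\gamma^2}e_Y.$$
We have $Wb_K(y_K)=\Phi(x)(-\rho\, b_K(u)+\gamma e_Y)$. The two multiples of $b_K(u)$ in $Ww$ therefore cancel, leaving
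$$Ww=-\frac\rho{\gamma^2}e_X+\frac1\gamma a_1(u)+\sum_{j=1}^{K-1}\frac{\rho^j}\gamma a_{j+1}(U_jy_j)+\frac{\rho^K\Phi(x)}{\gamma^2}e_Y.$$
Applying $\rho D$ and adding $e_X$ gives back $w$. Hence $(I-\rho DW)w=e_X$, and (2) shows that the regression coefficient is $2w_Y=B\rho^K\Phi(x)$.

*Faithfulness.* The symmetric matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ form a convex set with non-empty interior. Each partial correlation vanishes only on the zero set of a nonzero polynomial. So an arbitrarily small perturbation of $\Sigma$ within this convex set makes all partial correlations nonzero. The resulting Gaussian distribution is Markov and faithful to every complete DAG. The finitely many effects are continuous in $\Sigma$, so statement 1 holds for a small enough perturbation. □

### A.4 PROOF OF LEMMA 6

#### A.4.1 Technical Facts

We use three known facts.

**(F1)** (Sherstov et al., 2021, Theorem 1.8.) There is an absolute constant $c$ with the following property. If $f:\{\pm1\}^N\to\{0,1\}$ is computed by a decision tree of depth $t$, then for every $\ell\ge1$ its Fourier coefficients satisfy
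$$\sum_{|A|=\ell}|\hat f(A)|\le c^\ell\sqrt{\tbinom t\ell(1+\log N)^{\ell-1}}.$$
Averaging over thresholds extends this bound to $[0,1]$-valued trees.

**(F2)** For $n\ge3$, the space $L^2(S^{n-1})$ under the uniform probability measure is the orthogonal sum of the spaces $\mathcal E_d$ of homogeneous harmonic polynomials of degree $d$. The orthogonal group acts on each $\mathcal E_d$ by $(\tau(U)F)(z)=F(U^{-1}z)$, and $SO(n)$ acts irreducibly. The dimension $h_d$ of $\mathcal E_d$ is non-decreasing in $d$.

Multilinear monomials are harmonic, so $h_d\ge\binom nd\ge(n/d)^d$ for $1\le d\le n$. By Schur's lemma, if $U$ is Haar distributed on $SO(n)$, $F\in\mathcal E_d$, and $\Pi$ is an orthogonal projection in $\mathcal E_d$, then
$$\mathbb E\|\Pi\,\tau(U)F\|^2=\|F\|^2\,\mathrm{rank}(\Pi)/h_d. \tag{5}$$

**(F3)** In the Hilbert–Schmidt metric, $SO(n)$ has Ricci curvature $(n-2)/4$ (Anderson et al., 2010, Appendix F), and so does $SO(n)^{K-1}$. By the Bakry–Émery criterion and Gross's theorem (Bakry et al., 2014, Chapter 5), the heat semigroup satisfies $\|e^{s\Delta}g\|_r\le\|g\|_2$ whenever $1\le r-1\le e^{(n-2)s/2}$.

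Suppose that, in each argument separately, $g$ is a linear combination of matrix coefficients of $\mathcal E_d$. Then $\Delta g=-\frac12(K-1)d(d+n-2)\,g$. For $d\le n-2$ and $r\ge2$, it follows that
$$\|g\|_r\le r^{2Kd}\|g\|_2. \tag{6}$$

#### A.4.2 Proof of the Lemma

Draw $U_1,\dots,U_{K-1}$ independently from the Haar measure on $SO(n)$. Given these matrices, define $\mu$ as follows. Draw $x_2,\dots,x_{K-1}$ uniformly and $z\sim N(0,I_n)$, all independently. Put
$$O=U_{K-1}\mathrm{diag}(x_{K-1})\cdots\mathrm{diag}(x_2)U_1,\qquad x_1=\mathrm{sgn}(z),\qquad x_K=\mathrm{sgn}(Oz),$$
where $O=U_1$ if $K=2$. Then $\Phi=x_K^\top Ox_1/n$. The arcsine formula for Gaussian signs gives
$$\mathbb E[\Phi\mid O]=\frac2{\pi n}\sum_{i,j}O_{ij}\arcsin O_{ij}\ge\frac2{\pi n}\sum_{i,j}O_{ij}^2=\frac2\pi.$$
We show that the second assertion holds with probability tending to one over the matrices. Put $t=\lfloor n^\alpha\rfloor$ and $d^*=\lceil n^{1-1/K}\rceil$, and assume that $n$ is large.

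*Step 1: expanding the moments.* Let $A=(A_1,\dots,A_K)$ be a non-empty set of coordinates. Put $\ell_j=|A_j|$, $\ell=\sum_j\ell_j$ and $d_0=\max_j\ell_j$. Let $\hat\mu(A)$ be the mean under $\mu$ of the product of these coordinates.

For $J\subseteq\{1,\dots,n\}$, define
$$F_J(z)=\prod_{i\in J}\mathrm{sgn}(z_i),\qquad \Pi_J=\mathbb E_{y}\Big[\prod_{i\in J}y_i\ \tau(\mathrm{diag}(y))\Big],$$
where $y$ is uniform on $\{\pm1\}^n$. The operator $\Pi_J$ is the orthogonal projection onto the functions that are odd in each coordinate of $J$ and even in each other coordinate. It fixes $F_J$ and preserves each $\mathcal E_d$.

Let $F_J^d$ be the component of $F_J$ in $\mathcal E_d$. Averaging over $z$ and the middle blocks gives $\hat\mu(A)=\sum_dg_{A,d}$, where
$$g_{A,d}=\big\langle F^d_{A_K},\ \tau(U_{K-1})\,\Pi_{A_{K-1}}\cdots\Pi_{A_2}\,\tau(U_1)F^d_{A_1}\big\rangle.$$
Every monomial of a polynomial in $\Pi_J\mathcal E_d$ has odd exponents exactly on $J$. So this space is zero unless $\beta=(d-|J|)/2$ is a non-negative integer. In particular, $g_{A,d}=0$ for $d<d_0$.

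*Step 2: second moments.* Applying (5) to one matrix at a time gives
$$\|g_{A,d}\|_2^2=\frac{\|F^d_{A_1}\|^2\,\|F^d_{A_K}\|^2}{h_d}\prod_{j=2}^{K-1}\frac{\dim\Pi_{A_j}\mathcal E_d}{h_d}. \tag{7}$$
For $1\le d\le n$ and $\beta$ as above, counting monomials gives
$$\dim\Pi_J\mathcal E_d\le\binom{n+\beta-1}\beta\le\frac{(2n)^\beta}{\beta!}\le e^d\Big(\frac{2n}d\Big)^\beta\le4^d\Big(\frac nd\Big)^\beta.$$
Put $\sigma=\sum_{j=2}^{K-1}\ell_j$ and $\omega(d)=(Kd+\sigma)/2$. Since $\|F_J\|=1$ and $h_d\ge(n/d)^d$, we obtain
$$\|g_{A,d}\|_2\le2^{Kd}(d/n)^{\omega(d)/2}. \tag{8}$$
For $d\ge d_0$, we have $\sigma\le(K-2)d$ and $\ell\le2d+\sigma$. Hence $Kd/2\le\omega(d)\le Kd$, and
$$\omega(d)-\Big(1-\frac1K\Big)\ell\ \ge\ \Big(\frac12-\frac1K\Big)\big((K-2)d-\sigma\big)\ \ge\ 0. \tag{9}$$

*Step 3: degrees up to $d^*$.* Take $r=\ln n$. By Markov's inequality, $|g_{A,d}|$ exceeds $e^{2Kd}\|g_{A,d}\|_r$ with probability at most $n^{-2Kd}$. At most $(n+1)^{Kd}$ sets $A$ have $d_0\le d$, so the probabilities of all these events sum to $o(1)$.

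Put $\Lambda=(2e^2\ln^2n)^4$. By (6), (8) and $Kd\le2\omega(d)$, with probability $1-o(1)$ we have
$$|g_{A,d}|\le(\Lambda d/n)^{\omega(d)/2}\qquad\text{for all }A\text{ and all }d_0\le d\le d^*.$$
The ratio of consecutive bounds is at most $e^{K/2}(\Lambda d^*/n)^{K/4}\le1/2$. We sum this geometric series and use $d_0\le\ell$ and (9). For all $A$ with $\ell\le t$, this gives
$$\sum_{d\le d^*}|g_{A,d}|\le2\,(\Lambda\ell/n)^{(1-1/K)\ell/2}. \tag{10}$$

*Step 4: degrees above $d^*$.* By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{d>d^*}|g_{A,d}|\le h_{d^*}^{-1/2}\sum_d\|F^d_{A_1}\|\,\|F^d_{A_K}\|\le e^{-d^*/2}.$$
There are at most $(Kn+1)^t=e^{o(d^*)}$ sets $A$ with $\ell\le t$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{1\le|A|\le t}\ \sum_{d>d^*}|g_{A,d}|\le 1/n. \tag{11}$$

*Step 5: conclusion.* Fix matrices satisfying (10) and (11). A $[0,1]$-valued tree $f$ of depth $t$ has degree at most $t$, and $|\hat f(A)|\le1$ for all $A$. By (F1) and $\binom t\ell\le(et/\ell)^\ell$,
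$$|\mathbb E_\mu f-\mathbb E_{\rm unif}f|\le\sum_{1\le|A|\le t}|\hat f(A)|\,|\hat\mu(A)|\le\frac1n+2\sum_{\ell\ge1}\Big(\frac{c^2e\,(1+\log (Kn))\,\Lambda\, t}{n^{1-1/K}}\Big)^{\ell/2}.$$
The right-hand side tends to zero because $\alpha<1-1/K$. □

### A.5 PROOFS OF THEOREMS 2 AND 3

Since $|\theta(\mathcal G)|\le B$, clipping an estimate to $[-B,B]$ never increases its error. We clip all estimates below.

*Proof of Theorem 2.* For the upper bound, choose $\alpha'\in(1-1/k,\alpha)$ and run SIDA with $q=\lceil L^{\alpha'}\rceil$. The square of the second error term in Theorem 1 is
$$O\big(L^{k-1-k\alpha'}\ln^{k-1}L\big)=o(1).$$
The expected number of questions is $o(L^\alpha)$. Stop and return $0$ if the budget $L^\alpha$ would be exceeded. By Markov's inequality this has probability $o(1)$, so the error is at most $B\rho^{k+1}+o(1)$.

For the lower bound, take $K=k+1$, $n=\lfloor L/(2K)\rfloor$ and $\alpha''\in(\alpha,1-1/K)$. Apply Lemma 6 with exponent $\alpha''$, and then Lemma 5 with the resulting matrices and $\delta=1/n$.

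Let $\mu'$ be the image of $\mu$ under $x_K\mapsto-x_K$. This map negates $\Phi$, and it preserves both the uniform distribution and the depth of trees.

Once its randomness is fixed, a strategy is a decision tree in $x$ of depth at most $2L^\alpha$, which is at most $n^{\alpha''}$ for large $L$. By Lemma 6, the means of $\hat\theta$ under $\mu$ and $\mu'$ differ by $o(1)$, uniformly over strategies. The means of $\theta(\mathcal G_x)$ differ by at least $(4/\pi)B\rho^K-2\delta$. Hence, under one of the two distributions, the mean absolute error is at least $(2/\pi)B\rho^{K}-o(1)$. □

*Proof of Theorem 3, statement 1.* For the upper bound, ask whether $Y$ is a parent of $X$. Return $0$ if it is, and $B\,e_Y^\top We_X$ otherwise. By (3) with $k=0$, the error is at most $B\rho$.

For the lower bound, use Lemma 5 with $K=1$, $n=\lfloor L/2\rfloor$ and $\delta=1/n$. Then $\Phi(x)$ is the average of the coordinates of $x$. Run the strategy on any $\mathcal G_x$. Its answers depend on at most $2t$ coordinates. Setting all the other coordinates to $+1$, or all to $-1$, leaves the answers unchanged. The two resulting effects differ by at least $2B\rho(1-2t/n)-2\delta$. So the error is at least $B\rho-o(1)$ for one of them. □

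*Proof of Theorem 3, statement 2.* For the lower bound, we use the Hadamard encoding of Bernstein & Vazirani (1997). Let $n$ be a power of two with $L/12<n\le L/6$, and let $U$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $n$. Apply Lemma 5 with $K=3$, $U_1=U_2=U$ and $\delta=1/n$.

Draw an index $i$ and the block $x_2$ uniformly and independently, and set $x_1=x_3=\sqrt n\,Ue_i$. Then $\Phi(x)=x_{2i}$. The questions are chosen independently of $x$ and involve at most $2t$ coordinates. With probability at least $1-2t/n$, they miss the coordinate $x_{2i}$, which is then a fair sign independent of the answers. The mean error is therefore at least $B\rho^3-o(1)$.

For the upper bound, put $r=\lceil\ln L\rceil$ and $q=\lceil L^{\alpha'}\rceil$ with $1/2<\alpha'<\alpha$. Replace the bisection in Algorithm 1 by $r$ questions per sampled chain. The $j$th question concerns the first member at which the cumulative weight reaches the fraction $j/r$ of the chain's weight.

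For a given $\psi$, all questions are now chosen in advance. The unresolved part of each chain has at most the fraction $1/r$ of its weight. The proof of Lemma 4 is unchanged, except that its bias bound becomes $\|b\|^2\le4(1/r+1/q)\|\psi\|^2$.

We also ask whether $Y$ is a parent of $X$, and return $0$ if it is. Otherwise we use (3) with $k=2$. With the known vector $\varphi'=We_Y$,
$$e_Y^\top\varphi_1=\varphi'^\top D\varphi_0,\qquad e_Y^\top\varphi_2=(D\varphi')^\top W(D\varphi_0).$$
Replace $D\varphi_0$ and $D\varphi'$ by the results of independent calls $\mathrm{Sign}(\varphi_0)$ and $\mathrm{Sign}(\varphi')$, with noises $\eta$ and $\eta'$.

The biases contribute $o(1)$. The terms linear in a noise have variance $O(1/q)$. By independence and statements 2 and 3 of Lemma 4, the remaining term satisfies
$$\mathbb E(\eta'^\top W\eta)^2\le\frac{16\,L\ln L}{q^2}=o(1).$$
Finally, the expected length of the questionnaire is $O(q\ln^2L)=o(t)$. Discarding it and returning $0$ whenever its length exceeds $t$ adds $o(1)$ to the error. The total error is at most $B\rho^3+o(1)$. □
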